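# Nearly Optimal Distributed Optimization Over Undirected Networks with Hidden Markovian Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed averaging and convex optimization when a finite irreducible Markov chain selects an undirected graph in each round. The graphs may be disconnected. Their Laplacians have norm at most one, and the mean Laplacian has spectral gap at least $1/\chi$, where $\chi\ge9$. To each chain we attach a number $K$, defined by its rates of passage between sets of states. We give a gossip scheme that reduces the mean-square disagreement by a constant factor in $O(K\sqrt\chi\log^{3/2}\chi)$ rounds. The agents send one vector per round, know only $K$ and $\chi$, and never observe the chain. For every chain and every $\chi\ge5/\pi_{\min}$, where $\pi_{\min}$ is the smallest stationary probability, some choice of graphs requires $\Omega(K\sqrt\chi)$ rounds, even with unlimited messages and knowledge of the future. With exact local proximal steps, the scheme yields almost sure convergence for convex problems. In the same range of $\chi$, its rates for Lipschitz and for smooth strongly convex objectives are optimal up to the logarithmic factor, among span algorithms in high dimension. For all $\chi$, we bound the averaging time under stationary switching from both sides by truncated versions of $K$, whose truncation levels differ by a polylogarithmic factor.

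## I. Introduction

In distributed optimization, agents minimize the average of their private objective functions by exchanging messages with neighbors [2]. The cost of the network is usually expressed through $\chi$, the inverse spectral gap of a normalized Laplacian. On a fixed undirected graph the optimal number of rounds is proportional to $\sqrt\chi$ [3], [4]. Under arbitrary switching among connected graphs it is proportional to $\chi$ [5], [6]. Acceleration remains possible for independent edge activations [7], and for networks that change slowly enough [8].

Real link failures are correlated in time, and Markovian switching is a standard model for them [9]. Yi and Li [1] proved that a consensus subgradient method with two step-sizes converges almost surely in this model, for weight-balanced graphs with a strongly connected union and an irreducible chain. They left the mean-square rate open. Metelev et al. [10] obtained averaging in $\tilde O(t_{\rm mix}(\sqrt\chi+\rho^2\chi^2))$ rounds, where $t_{\rm mix}$ is the mixing time and $\rho$ bounds the distance of each Laplacian from the mean. This bound is accelerated when the graphs are almost equal, and is of order $t_{\rm mix}\chi^2$ when they differ substantially.

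These results leave two questions. How much does a *given* switching chain slow the agents down? And how much do they lose because the state of the chain, which describes the whole network, is hidden from them?

We answer both for undirected graphs, in the worst case over graphs with a given $\chi$. For every irreducible chain, including periodic and nonreversible ones, and for $\chi\ge5/\pi_{\min}$, the network cost is $K\sqrt\chi$ up to a factor $O(\log^{3/2}\chi)$. The number $K$ is defined in (2) below. The upper bound is attained without observing the chain, whereas the lower bound holds for agents who know its entire trajectory. Hiding the chain therefore costs at most the logarithmic factor. For averaging under stationary switching we also treat smaller $\chi$, where rare states can be ignored. The mixing time and the stationary law do not determine $K$ (Example 1).

The main new step is a variance estimate. We measure the switching noise in the norm induced by the inverse square root of the mean Laplacian, and show that in this norm it is controlled by $K$. A momentum method with one damping coefficient per dyadic time scale tolerates exactly this kind of noise.

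Several ingredients come from earlier work. Averaging several momenta is the aggregated momentum of [11]. Yarotsky [12] used long memory and frequency analysis to accelerate stochastic gradient descent with independent samples. Hitting times enter the complexity of optimization with Markovian samples in [13]. Our level-set argument follows Maz'ya [14], with nonreversible capacities as in [15], and our removal of rare states resembles expander pruning [16]. The outer algorithm combines Douglas–Rachford splitting [17], second-order average tracking [18] and error feedback in the spirit of [5]. The hard objective functions are adapted from [3], [4], [19].

Section II formulates the problem, and Section III states the algorithms and results. Section IV contains the proofs and an example. Section V concludes, and the Appendix proves the key lemmas.

*Notations:* The agents' vectors $x_1,\dots,x_N$ are stacked into $X$, and $\Pi X$ replaces each of them by their average. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\mathbf 1$ is the all-ones vector. A graph with symmetric weights $a_{ij}\ge0$ has Laplacian $L$ given by $(LX)_i=\sum_j a_{ij}(x_i-x_j)$. We write $\operatorname{osc}h=\max h-\min h$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

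## II. Problem Formulation

Agents $1,\dots,N$ want to solve
$$
\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
$$
where only agent $i$ has access to $f_i$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $f$ attains its minimum $f^*$.

Let $\theta(k)$, $k=0,1,\dots$, be a Markov chain on $\mathcal I=\{1,\dots,m\}$ with transition matrix $P$. Each state $s$ carries a weighted graph $\mathcal G_s$ with Laplacian $L_s$. Round $k$ uses $\mathcal G_{\theta(k)}$. Different states may carry the same graph, so hidden Markov models are included.

**Assumption 2.**

1. The chain is irreducible. Its stationary law is $\pi$, and $\pi_{\min}=\min_s\pi_s$.
2. Each $\mathcal G_s$ is undirected with $\|L_s\|\le1$. The second smallest eigenvalue of $\bar L=\sum_s\pi_sL_s$ is at least $1/\chi$, where $\chi\ge9$.

Such a $\chi$ exists exactly when the union graph is connected. For symmetric stochastic weight matrices $A_s$, one may take $L_s=(I-A_s)/2$.

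Let $A,B\subset\mathcal I$ be disjoint. A *passage* from $A$ to $B$ is a pair of times $k<k'$ with $\theta(k)\in A$, $\theta(k')\in B$, and no visit to $A\cup B$ in between. The *capacity* $\operatorname{cap}(A,B)$ is the probability that a passage starts at time $0$ when $\theta(0)\sim\pi$. It is also the long-run number of passages per round. For $\delta\ge0$ define
$$
K_\delta(P)=\max\Big\{1,\ \max_{A,B}\frac{\sqrt{\min\{\pi(A),\pi(B)\}}}{\operatorname{cap}(A,B)}\Big\},\qquad K(P)=K_0(P). \tag{2}
$$
The inner maximum is over disjoint nonempty sets with $\pi(A),\pi(B)\ge\delta$, and is omitted if there are none. Note that $K_\delta(P)=K(P)$ for $\delta\le\pi_{\min}$.

We distinguish three kinds of algorithms.

- In a *blind* algorithm, agent $i$ broadcasts one vector $y_i$ in round $k$ and observes only $(L_{\theta(k)}Y)_i$.
- In an *informed* algorithm, the agents know all graphs and the whole trajectory $\theta(0),\theta(1),\dots$. They may randomize and send arbitrary messages along the current edges.
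- A *span* algorithm for (1) is an informed algorithm in which each agent starts with the zero vector. It obtains new vectors only from neighbors, from linear combinations, and by evaluating proximal maps or least-norm subgradients of its own $f_i$ at vectors it holds. Local computation is unlimited.

An algorithm *averages in $k$ rounds* if, for $\theta(0)\sim\pi$ and every input $X$, its output $\hat X$ after $k$ rounds satisfies $\|\hat X-\Pi X\|\le\frac14\|X-\Pi X\|$ with probability at least $3/4$.

## III. Distributed Algorithm and Main Results

Given $K\ge1$ and $\chi\ge9$, set
$$
J=1+\lceil\tfrac12\log_2\chi\rceil,\quad T=\lceil120\sqrt\chi\rceil,\quad \tau=\lceil160K\rceil,\quad b=\lceil1600\,\tau J^{3/2}\rceil,\quad r=4J+8 .
$$
The constants are not optimized. The damping coefficients and their weights are
$$
\gamma_0=0,\quad w_0=\tfrac12,\qquad \gamma_j=2^{1-j},\quad w_j=\tfrac1{2J}\quad(1\le j\le J).
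$$
Let $(\rho_k)$ be the distribution of $U_0+U_1+\dots+U_r$. Here the summands are independent, $U_0$ is uniform on $\{0,\dots,b-1\}$, and the others are uniform on $\{0,\dots,\tau-1\}$. Time is divided into blocks of $b+r\tau$ rounds. If block $t\ge1$ starts at round $k_t$, put
$$
\hat L_t=\sum_k\rho_kL_{\theta(k_t+k)} .
$$
Agent $i$ obtains $(\hat L_tu)_i$ by broadcasting its component of $u$ throughout the block and forming a weighted sum of its observations.

**Algorithm 1 (Gossip with several momenta).**

*Initialize:* Given the input $X$, set $u_0=0$, $v_{j,0}=0$ for $0\le j\le J$, and $g_0=-X$.

*Iterate:* For $t=0,\dots,T-1$, with $g_t=\hat L_tu_t$ when $t\ge1$, compute locally
$$
v_{j,t+1}=\frac{(1-\gamma_j)v_{j,t}-g_t}{1+\gamma_j},\qquad u_{t+1}=u_t+\sum_{j=0}^Jw_jv_{j,t+1}. \tag{3}
$$

*Output:* $\mathcal W(X)=u_T/\phi_0(T)$, where $\phi_0(t)$ is the value of $u_t$ in the scalar recursion (3) with $g_0=-1$ and $g_t=0$ for $t\ge1$.

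The algorithm is blind and deterministic, and it stores $O(\log\chi)$ vectors per agent. One call takes
$$
k_0=(T-1)(b+r\tau)\le CK\sqrt\chi\,\log^{3/2}\chi\quad\text{rounds}. \tag{4}
$$

**Theorem 1 (Mean-square consensus).** Suppose Assumption 2 holds and $K\ge K(P)$. For every initial state of the chain and every input $X$,
$$
\Pi\mathcal W(X)=\Pi X,\qquad \mathbb E\|\mathcal W(X)-\Pi X\|^2\le\tfrac1{400}\|X-\Pi X\|^2. \tag{5}
$$

To solve (1), put $F(X)=\sum_if_i(x_i)$. Each agent can evaluate its own component of $\operatorname{prox}_{\beta F}(Z)=\arg\min_X\{\beta F(X)+\frac12\|X-Z\|^2\}$, and we assume that it does so exactly.

**Algorithm 2 (Proximal algorithm with tracking).**

*Initialize:* Choose $\beta>0$ and set $Z_0=S_{-1}=S_{-2}=Q_{-1}=0$.

*Iterate:* For $t=0,1,\dots$, with a new call of Algorithm 1 each time,
$$
\begin{aligned}
X_t&=\operatorname{prox}_{\beta F}(Z_t),&\quad Q_t&=2X_t-Z_t,\\
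S_t&=\mathcal W(2S_{t-1}-S_{t-2}+Q_t-Q_{t-1}),&\quad Z_{t+1}&=Z_t-X_t+S_t-S_{t-1}.
\end{aligned}
$$

Thus $t$ iterations take $tk_0$ rounds.

**Theorem 2 (Convergence to an optimal solution).** Suppose Assumptions 1 and 2 hold and $K\ge K(P)$. For every initial state of the chain, Algorithm 2 has the following properties.

1. For any $\beta>0$, all components $x_{i,t}$ of $X_t$ converge almost surely to the same minimizer of $f$.
2. Let each $f_i$ be $l$-Lipschitz, let some minimizer have norm at most $R$, and take $\beta=R/l$. Then $\bar x_{i,t}=\frac1t\sum_{t'<t}x_{i,t'}$ satisfies
$$\frac1N\sum_i\mathbb E f(\bar x_{i,t})-f^*\le\frac{35\,lR}{t}.$$
3. Let each $f_i$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, and take $\beta=1/(\mu\sqrt\kappa)$. Then
$$\sum_i\mathbb E\|x_{i,t}-x^*\|^2\le4\Big(1-\frac1{40\sqrt\kappa}\Big)^t\sum_i\big(\|x^*\|^2+\beta^2\|\nabla f_i(x^*)\|^2\big).$$

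**Theorem 3 (Lower bounds for every chain).** Let $P$ be irreducible, $\chi\ge9$, $\theta(0)\sim\pi$ and $\Theta=K_{5/\chi}(P)\sqrt\chi$. There are graphs satisfying Assumption 2 on which the following statements hold.

1. No informed algorithm averages in fewer than $\Theta/18$ rounds.
2. For every $k$ there are convex $l$-Lipschitz functions in dimension $\lfloor18k/\Theta\rfloor+2$, with a minimizer of norm $R$, such that every agent's output $\hat x$ after $k$ rounds of a span algorithm satisfies
$$\mathbb Ef(\hat x)-f^*\ge \frac{c\,lR}{1+k/\Theta}.$$
3. For $\kappa\ge2$ there are $\mu$-strongly convex functions on $\ell^2$ with $\kappa\mu$-Lipschitz gradients such that every such output satisfies
$$\mathbb E\|\hat x-x^*\|^2\ge c\exp\Big(-\frac{Ck}{\Theta\sqrt\kappa}\Big)\|x^*\|^2>0.$$

When $\chi\ge5/\pi_{\min}$, we have $\Theta=K(P)\sqrt\chi$. Theorems 1 and 2 with $K=K(P)$ then match Theorem 3 up to the factor $O(\log^{3/2}\chi)$ in the number of rounds. For smaller $\chi$, the lower bound ignores very rare sets of states. For averaging, the upper bound can ignore them too.

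**Theorem 4 (Averaging for every $\chi$).** Suppose Assumption 2 holds, and let
$$\delta=\frac{c}{\chi\log^3(\chi/\pi_{\min})}$$
with a sufficiently small universal $c$. Algorithm 1, run with the parameters $5K_\delta(P)$ and $2\chi$, averages in at most $CK_\delta(P)\sqrt\chi\log^{3/2}\chi$ rounds.

**Remark 1.** The square-root dependence on $\chi$ cannot extend to all the weight-balanced digraphs of [1], even when $m=1$. For $N\ge4$, give weight $N^{-2}$ to each edge $j\to i$ with $j>i$, and weight $i(N-i)/N^2$ to the edge $i\to i+1$. This digraph is balanced, $\|L\|\le1$, and $(L+L^T)/2$ has gap at least $1/(2N)$. Yet information needs $N-1$ rounds to travel from agent $1$ to agent $N$.

## IV. The Proof of Main Results

Algorithm 1 treats the coordinates separately, so we analyze it for $n=1$. For $u\perp\mathbf1$ write $|u|_a^2=u^T\bar L^au$, with powers of $\bar L$ taken on $\mathbf1^\perp$. Note that $J\ge3$ and $\chi\le4^{J-1}$.

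Let $\phi_\lambda(t)$ be the value of $u_t$ in the scalar recursion (3) with $g_0=-1$ and $g_t=\lambda u_t$ for $t\ge1$.

**Lemma 1.** We have $\phi_0(t)\ge t/2$. For $1/\chi\le\lambda\le1$,
$$
\sup_t\phi_\lambda(t)^2\le\frac2\lambda,\qquad \sum_{t\ge0}\lambda\,\phi_\lambda(t)^2\le\frac{25J}{\sqrt\lambda}.
$$

To treat Theorems 1 and 4 together, we use the following condition on the chain. For some $\delta\ge0$ with $\sqrt\delta\log_2(1/\pi_{\min})\le\chi^{-1/2}$,
$$
\operatorname{cap}(A,B)\ge\frac{\pi(A)}{K\sqrt{\pi(A)+\delta}}\quad\text{for all disjoint nonempty }A,B\text{ with }\pi(B)\ge\tfrac12. \tag{6}
$$
If $K\ge K(P)$, then (6) holds with $\delta=0$. Let $\mathcal F_t=\sigma(\theta(k):k\le k_t)$.

**Lemma 2.** Under Assumption 2 and (6), for every $\mathcal F_t$-measurable $u\perp\mathbf1$,
$$
\big\|\mathbb E[\hat L_t\mid\mathcal F_t]-\bar L\big\|\le2^{-r},\qquad
\mathbb E\big[\,|(\hat L_t-\bar L)u|_{-1/2}^2\mid\mathcal F_t\big]\le\frac{|u|_1^2}{400J}.
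$$

**Lemma 3.** Let $P$ be irreducible, $0<\delta\le1/8$ and $K\ge K_\delta(P)$. There is a set $D$ with $\pi(D)<\delta$ such that:

(i) the stationary chain visits $D$ during the first $k$ rounds with probability at most $2\delta+k\sqrt\delta/K$;

(ii) $\operatorname{cap}(A,B)\ge\pi(A)/(5K\sqrt\delta)$ for all disjoint $A,B$ with $A\subset D^c$, $\pi(A)<\delta$ and $\pi(B)\ge1/3$.

The three lemmas are proved in the Appendix.

**Proof of Theorem 1.** We prove (5) under Assumption 2 and the weaker hypothesis (6).

Since $\Pi\hat L_t=\hat L_t\Pi=0$, we have $\Pi u_t=\phi_0(t)\Pi X$. This gives the first identity in (5), and by linearity we may assume $X\perp\mathbf1$. Put $\xi_t=(\hat L_t-\bar L)u_t$ for $t\ge1$, and let $\Phi(t)$ be the matrix obtained by applying $\lambda\mapsto\phi_\lambda(t)$ to $\bar L$. Recursion (3) is linear and time-invariant, so
$$
u_t=\Phi(t)X-\sum_{1\le t'<t}\Phi(t-t')\xi_{t'}. \tag{7}
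$$
By Lemma 1, every $y\perp\mathbf1$ satisfies
$$
\sum_t|\Phi(t)y|_1^2\le25J\,|y|_{-1/2}^2,\qquad \|\Phi(t)y\|^2\le2\sqrt\chi\,|y|_{-1/2}^2. \tag{8}
$$

Split $\xi_t=\xi_t'+\xi_t''$ with $\xi_t''=\mathbb E[\xi_t\mid\mathcal F_t]$. The $\xi'_t$ are martingale differences. With sums over $1\le t<T$, define
$$
\Sigma^2=\sum_t\mathbb E|u_t|_1^2,\qquad
M=|X|_{-1/2}+\Big(\sum_t\mathbb E|\xi_t'|_{-1/2}^2\Big)^{1/2}+\sum_t\big(\mathbb E|\xi_t''|_{-1/2}^2\big)^{1/2}.
$$
In (7), use orthogonality for the martingale terms and Minkowski's inequality for the others. Then (8) gives
$$
\Sigma\le5\sqrt J\,M,\qquad \mathbb E\|u_T\|^2\le2\sqrt\chi\,M^2. \tag{9}
$$

By Lemma 2, the second term of $M$ is at most $\Sigma/(20\sqrt J)$, and $|\xi_t''|_{-1/2}\le2^{-r}\chi^{3/4}|u_t|_1$. Hence the third term is at most
$$
2^{-r}\chi^{3/4}\sqrt T\,\Sigma\le11\cdot2^{-r}\chi\,\Sigma\le\Sigma/(20\sqrt J).
$$
With (9) this yields $M\le|X|_{-1/2}+M/2$, so $M\le2\chi^{1/4}\|X\|$. Therefore $\mathbb E\|u_T\|^2\le8\chi\|X\|^2$. Dividing by $\phi_0(T)^2\ge3600\chi$ proves (5). $\square$

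**Proof of Theorem 2.** Define
$$
G_t=Z_t-X_t\in\beta\,\partial F(X_t),\quad D_t=(I-\Pi)X_t+\Pi G_t,\quad M_t=(I-\Pi)S_t,\quad \tilde Z_t=Z_t-M_{t-1}.
$$
Because $\mathcal W$ preserves averages, induction gives $\Pi(S_t-S_{t-1})=\Pi Q_t$. It follows that $\tilde Z_{t+1}=\tilde Z_t-D_t$.

Let $X^*$ consist of $N$ copies of a minimizer, let $\Pi Y=0$, and put $Z=X^*+Y$. Since $Z_t-D_t=\Pi X_t+(I-\Pi)G_t$,
$$
\langle D_t,Z_t-Z\rangle-\|D_t\|^2=\langle G_t-Y,X_t-X^*\rangle=:\Delta_t(Y).
$$
Expanding the square and using $2\langle D_t,M_{t-1}\rangle\le\frac12\|D_t\|^2+2\|M_{t-1}\|^2$, we get on every sample path
$$
\|\tilde Z_{t+1}-Z\|^2\le\|\tilde Z_t-Z\|^2-2\Delta_t(Y)-\tfrac12\|D_t\|^2+2\|M_{t-1}\|^2. \tag{10}
$$

Set $D_{-1}=Q_0$ and $e_t=\|M_{t-1}\|^2+\|M_{t-2}\|^2+\|D_{t-1}\|^2$. The map $2\operatorname{prox}_{\beta F}-I$ is nonexpansive, so for $t\ge1$
$$\|Q_t-Q_{t-1}\|\le\|Z_t-Z_{t-1}\|\le\|D_{t-1}\|+\|M_{t-1}\|+\|M_{t-2}\|.$$
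Thus, for all $t\ge0$, the input of call $t$ has disagreement at most $3\|M_{t-1}\|+2\|M_{t-2}\|+\|D_{t-1}\|$. Let $\mathbb E_t$ denote expectation given the chain up to the start of that call. Theorem 1 gives $\mathbb E_t\|M_t\|^2\le\frac{14}{400}e_t$.

By optimality there is $Y^*\in\beta\,\partial F(X^*)$ with $\Pi Y^*=0$. Let $\mathcal Z^*$ be the set of all resulting points $Z^*=X^*+Y^*$. Monotonicity of $\partial F$ gives $\Delta_t(Y^*)\ge0$. For
$$
V_t=\|\tilde Z_t-Z^*\|^2+3\|M_{t-1}\|^2+\tfrac14\|M_{t-2}\|^2+\tfrac14\|D_{t-1}\|^2,
$$
the preceding estimates give
$$
\mathbb E_tV_{t+1}\le V_t-2\Delta_t(Y^*)-\tfrac18e_t. \tag{11}
$$
The map $2\operatorname{prox}_{\beta F}-I$ sends $Z^*$ to $X^*-Y^*$, which has the same norm. Hence $\|Q_0\|\le2\|Z^*\|$. Consequently $V_0\le2\|Z^*\|^2$ and $\sum_t\mathbb Ee_t\le16\|Z^*\|^2$.

1) Almost surely $D_t\to0$, $M_t\to0$, and the nonnegative supermartingale $V_t$ converges. So $\|Z_t-Z^*\|$ converges almost surely for all $Z^*$ in a countable dense subset of $\mathcal Z^*$, and then for all $Z^*\in\mathcal Z^*$. The vector $D_t$ is a continuous function of $Z_t$ whose zero set is $\mathcal Z^*$. The bounded sequence $Z_t$ therefore has a cluster point in $\mathcal Z^*$ and converges to it. Continuity of the proximal map gives the claim.

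2) Here $\|Z^*\|^2\le2NR^2$. By convexity, $\Delta_t(Y)\ge\beta(F(X_t)-Nf^*)-\langle Y,X_t\rangle$. Let $\bar X$ stack the $\bar x_{i,t}$. Sum (10) over the first $t$ iterations, apply Jensen's inequality, and maximize over $\|Y\|\le2R\sqrt N$. This gives
$$
2t\beta\Big(F(\bar X)-Nf^*+2l\sqrt N\,\|(I-\Pi)\bar X\|\Big)\le5NR^2+2\sum_{t'}e_{t'}.
$$
By the Lipschitz property, the expression in parentheses is at least $\sum_i(f(\bar x_{i,t})-f^*)$. The right side has expectation at most $69NR^2$, which proves the bound.

3) Strong monotonicity and cocoercivity give
$$
\Delta_t(Y^*)\ge\frac{\|X_t-X^*\|^2+\|G_t-Y^*\|^2}{2\sqrt\kappa}\ge\frac{\|Z_t-Z^*\|^2}{4\sqrt\kappa}.
$$
Since $V_t\le2\|Z_t-Z^*\|^2+5e_t$, inequality (11) implies $\mathbb E_tV_{t+1}\le(1-\frac1{40\sqrt\kappa})V_t$. Finally, $\|X_t-X^*\|^2\le\|Z_t-Z^*\|^2\le2V_t$. $\square$

**Proof of Theorem 3.** Place $N=3q$ agents on a path. With unit weights, its Laplacian has gap at least $4/N^2$. A *trip* carries a message from one outer third of the path to the other. Let $n_k$ be the largest number of successive trips that fit into $k$ rounds. We first choose the graphs so that
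$$
\mathbb E\,n_k\le9k/\Theta. \tag{12}
$$

If $K_{5/\chi}(P)=1$, take $q=\lfloor\sqrt\chi/3\rfloor$ and let every state carry the whole path with weights $1/4$. Assumption 2 holds and $n_k\le k/(q+1)$, which gives (12).

Otherwise, let $A,B$ attain the maximum in (2), and put $p=\min\{\pi(A),\pi(B)\}\ge5/\chi$. Take $q=\lfloor\sqrt{2p\chi}/3\rfloor$, so that $q\ge\sqrt{2p\chi}/6$. States in $A$ carry the odd edges of the path and states in $B$ carry the even edges, all with weight $1/2$. Other states carry no edges. Then $\|L_s\|\le1$, and $\bar L$ has gap at least $2p/N^2\ge1/\chi$.

A trip crosses $q+1$ consecutive edges in order, so it contains at least $q$ passages between $A$ and $B$. Capacity is symmetric (see the Appendix), so the expected number of passages in both directions is at most $2k\operatorname{cap}(A,B)$. Hence $\mathbb E\,n_k\le2k\operatorname{cap}(A,B)/q$, which gives (12).

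1) Consider the two inputs equal to $\pm1$ on the left third and to $0$ elsewhere. Their averages are $\pm1/3$, and $\|X-\Pi X\|^2=2q/3$. Run the algorithm on both with the same randomness. If $n_k=0$, the right third produces the same outputs in both runs. The two squared errors then add up to at least $2q/9$, whereas success in both runs allows at most $q/12$. Thus averaging requires $\mathbb P(n_k\ge1)\ge1/2$, and (12) gives $k\ge\Theta/18$.

For 2) and 3), we use terms of the form $\psi(x^{(j-1)}-x^{(j)})$, $j\ge1$, where $x^{(0)}$ is a constant. Each left agent owns the odd terms, each right agent owns the even terms, and the middle agents own none. If an agent does not own term $j$, its objective is a function of the first $j-1$ coordinates plus a function of the others, and the latter is minimized at zero. Its local operations therefore preserve the span of the first $j-1$ unit vectors. By induction, coordinate $j$ stays zero at every agent until $j-1$ successive trips have occurred.

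Put $d=\lfloor18k/\Theta\rfloor+2$. By (12) and Markov's inequality, with probability at least $1/2$ all coordinates $j\ge d$ are still zero after $k$ rounds.

2) Work in $\mathbb R^d$ with $\psi(y)=l|y|/\sqrt d$ and $x^{(0)}=R/\sqrt d$. Each $f_i$ is $l$-Lipschitz, and $f^*=0$ is attained at a point of norm $R$. If $x^{(d)}=0$, then $f(x)\ge lR/(3d)$. The expected error is therefore at least $lR/(6d)$.

3) Work in $\ell^2$ with $\psi(y)=(\kappa-1)\mu y^2/4$ and $x^{(0)}=1$, and add $\frac\mu2\|x\|^2$ to every $f_i$. The minimizer has coordinates $\varrho^j$, where $0<\varrho<1$ and $(1-\varrho)^2/\varrho=6/(\kappa-1)$. In particular, $\ln(1/\varrho)\le\sqrt{12/\kappa}$. The expected squared error is at least $\frac12\varrho^{2(d-1)}\|x^*\|^2$, which gives the claim. $\square$

**Proof of Theorem 4.** Put $K=K_\delta(P)$. By (4) with the parameters $5K$ and $2\chi$, a sufficiently small $c$ ensures
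$$
\delta\le\frac1{2\chi},\qquad\sqrt\delta\log_2\frac1{\pi_{\min}}\le(2\chi)^{-1/2},\qquad2\delta+\frac{k_0\sqrt\delta}K\le\frac15.
$$
Take $D$ from Lemma 3 and delete from the trajectory all visits to $D$. What remains is an irreducible Markov chain on $D^c$. Its stationary probabilities and capacities are the original ones divided by $\pi(D^c)$.

This chain satisfies (6) with the parameters $5K$ and $2\chi$. To see this, use (2) when $\pi(A)\ge\delta$ and Lemma 3(ii) otherwise. Its mean Laplacian has gap at least $1/\chi-\delta\ge1/(2\chi)$. The proof of Theorem 1 therefore applies to it. By Markov's inequality, the algorithm driven by this chain fails with probability at most $1/25$.

By Lemma 3(i), the two trajectories agree during the whole call with probability at least $4/5$. The total failure probability is less than $1/4$. $\square$

### A. Example

**Example 1.** Let $H(A)$ be the largest expected hitting time of $A$. A round trip between $A$ and $B$ has expected length at most $H(A)+H(B)$. Hence $\operatorname{cap}(A,B)\ge1/(H(A)+H(B))$, and
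$$
K(P)\le\max\Big\{1,\ 2\max_A\sqrt{\pi(A)}\,H(A)\Big\}. \tag{13}
$$
Let $m\ge4$ be even and $\sigma\ge2$. The following three chains have the uniform stationary law.

(a) *Cyclic switching.* Here $H(A)\le m$, and two complementary half-cycles have capacity $1/m$. So $K(P)\asymp m$.

(b) *Persistent states.* In each round the state is redrawn uniformly with probability $1/\sigma$ and is otherwise kept. Then
$$\operatorname{cap}(A,B)=\frac{\pi(A)\pi(B)}{\sigma(\pi(A)+\pi(B))},$$
so $K(P)\asymp\sigma\sqrt m$.

(c) *A slow regime with fast fading.* The state consists of a bit that flips with probability $1/\sigma$ and an index that is redrawn uniformly in every round. Then $H(A)\le C(\sigma+1/\pi(A))$. The two regimes have capacity $1/(2\sigma)$, and two single states have capacity at most $1/m$. So $K(P)\asymp\sigma+\sqrt m$.

Chains (b) and (c) both have mixing time of order $\sigma$. For $\sigma=\sqrt m$ and $\chi\ge5m$, their network costs are nevertheless $m\sqrt\chi$ and $\sqrt{m\chi}$, up to the logarithmic factor.

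## V. Conclusions

For undirected networks driven by any finite irreducible chain, and for $\chi\ge\max\{9,5/\pi_{\min}\}$, we determined the worst-case network cost of averaging and of the two optimization classes up to a factor $O(\log^{3/2}\chi)$. It is attained without observing the chain. For smaller $\chi$ we obtained two-sided bounds for averaging under stationary switching, with slightly different truncation levels. We have not shown that Theorem 2 is sharp in that range, and we do not know whether blind algorithms must lose a logarithmic factor.

## Appendix: Proof of Key Lemmas

**Proof of Lemma 1.** For $\lambda=0$, all $v_{j,t}$ are nonnegative and $v_{0,t}=1$ for $t\ge1$. Hence $\phi_0(t)\ge t/2$.

Now let $1/\chi\le\lambda\le1$, and put $p_{j,t}=v_{j,t+1}+v_{j,t}$. For $t\ge1$, (3) gives
$$v_{j,t+1}-v_{j,t}=-\gamma_jp_{j,t}-\lambda u_t,\qquad u_{t+1}-u_{t-1}=\sum_jw_jp_{j,t}.$$
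So the energy $E_t=\lambda u_tu_{t-1}+\sum_jw_jv_{j,t}^2$ satisfies
$$
E_{t+1}-E_t=-\sum_jw_j\gamma_jp_{j,t}^2,\qquad E_1\le1.
$$
Since $\sum_jw_j=1$, we have $(u_t-u_{t-1})^2\le\sum_jw_jv_{j,t}^2$, and therefore $E_t\ge\lambda u_t^2/2$. This proves the first estimate.

Choose $j$ such that $\gamma=\gamma_j$ lies in $[\sqrt\lambda,2\sqrt\lambda]$, and write $p_t=p_{j,t}$. The energy identity and $|p_0|\le1$ give $\sum_{t\ge0}p_t^2\le3J/\gamma$.

Denote generating functions by hats, as in $\hat u(z)=\sum_tu_tz^t$, and put $\zeta=(1-z)/(1+z)$. From (3),
$$
\hat g=\lambda\hat u-1=-(\zeta+\gamma)\hat p,\qquad \hat u=\frac{\Psi}{1+\lambda\Psi},\qquad \Psi=\frac{1-\zeta^2}{4\zeta}\sum_{j'=0}^J\frac{w_{j'}}{\zeta+\gamma_{j'}}.
$$
The rational function $\hat p$ has square-summable coefficients, so it has no pole in the closed unit disc. Then $\hat u$ has none either, except possibly at $z=-1$. There $\Psi=-1/4$, so this point is not a pole. Parseval's identity thus applies to $\hat u$.

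On the unit circle, $\zeta=i\omega$ with $\omega$ real. Normalized arc length is at most $d\omega/(3(1+\omega^2))$, and $|\Psi|\le(1+\omega^2)/(4\omega^2)$. We split the integral of $|\lambda\hat u|^2$ into two ranges.

- For $|\omega|\ge\sqrt\lambda$ we have $\lambda|\Psi|\le1/2$, so $|\lambda\hat u|^2\le2\lambda|\Psi|$. This range contributes at most $\sqrt\lambda/3$.
- For $|\omega|<\sqrt\lambda$ we have $|\lambda\hat u|^2\le2+2|\hat g|^2\le2+4\gamma^2|\hat p|^2$. This range contributes at most $4\sqrt\lambda/3+12J\gamma$.

Hence $\lambda^2\sum_tu_t^2\le(24J+5/3)\sqrt\lambda\le25J\sqrt\lambda$. $\square$

The remaining proofs use some elementary properties of capacity. In stationarity, the expected number of passages from $A$ to $B$ within $k$ rounds lies between $k\operatorname{cap}(A,B)-1$ and $k\operatorname{cap}(A,B)$. Comparing passage counts on a fixed trajectory then shows that capacity is symmetric, is unchanged by time reversal, and is monotone and subadditive in each argument. Deleting the visits to states outside $A\cup B$ does not change the passages. With the ergodic theorem, this gives the rescaling used in the proof of Theorem 4.

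We also need a form of Doob's crossing inequality.

**Lemma 4.** For $h:\mathcal I\to\mathbb R$ and $a<a'$,
$$
(a'-a)\operatorname{cap}(\{h\ge a'\},\{h\le a\})\le\sum_{s:\,h(s)>a}\pi_s\big(h(s)-Ph(s)\big)_+ .
$$

**Proof.** Let $I_k=1$ if the most recent visit to either set, up to time $k$, was to $\{h\ge a'\}$, and let $I_k=0$ otherwise. Consider $\sum_{k<k'}I_k\big(h(\theta(k))-h(\theta(k+1))\big)$. It is at least $a'-a$ times the number of completed passages, minus $\operatorname{osc}h$. Since $I_k=1$ implies $h(\theta(k))>a$, its stationary expectation is at most $k'$ times the right side above. Divide by $k'$ and let $k'\to\infty$. $\square$

**Proof of Lemma 2.**

*Step 1: the Poisson equation.* For $E\subset\mathcal I$, let $h$ solve $h-Ph=1_E-\pi(E)$, which is possible by irreducibility. We claim that
$$
\operatorname{osc}h\le\frac\tau4\sqrt{\max\{\pi(E),1/\chi\}}. \tag{14}
$$
Let $a_1$ be a median of $h$ under $\pi$. For $j\ge2$, let $a_j$ be the largest $a$ with $\pi(h\ge a)\ge2^{-j}$. The $a_j$ increase to $\max h$, and $\pi(h>a_j)\le2^{-j}$. If $a_{j+1}>a_j$, then $j\le\log_2(1/\pi_{\min})$, and Lemma 4 with (6) gives
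$$
a_{j+1}-a_j\le\min\{2^{-j},\pi(E)\}\cdot K\big(2^{(j+1)/2}+2^{j+1}\sqrt\delta\big).
$$
Summing over $j$ yields $\max h-a_1\le10K\sqrt{\pi(E)}+2K\chi^{-1/2}$.

The positive part of $\pi(E)-1_E$ is also at most $1$ and has mean at most $\pi(E)$. So the same argument applies to $-h$ with median $-a_1$. Adding the two bounds proves (14).

Every sum of $P^k(s,E)-\pi(E)$ over consecutive $k$ telescopes to $P^{k'}h(s)-P^{k''}h(s)$. Its absolute value is therefore bounded by the right side of (14). The same holds for the time-reversed chain, which has the same capacities.

*Step 2: the bias.* By Step 1, each row of $\frac1\tau\sum_{k<\tau}P^k$ is within $1/4$ of $\pi$ in total variation. This kernel thus contracts total variation by a factor $1/2$. Given $\mathcal F_t$, the state at time $k_t+U_1+\dots+U_r$ therefore has a law within $2^{-r}$ of $\pi$. This remains true after a further $U_0$ steps. Since $0\preceq L_s\preceq I$, the first estimate follows.

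*Step 3: the covariance kernel.* Let the chain be stationary, and let $N_s$ count its visits to $s$ in $b$ rounds. Define the symmetric kernel
$$\Gamma_{ss'}=\frac{\operatorname{Cov}(N_s,N_{s'})}{b\,\pi_s\pi_{s'}}.$$
Then $\sum_{s'\in E}\pi_{s'}\Gamma_{ss'}$ is the average over $k<b$ of
$$\sum_{k'<b}\big(\mathbb P(\theta(k')\in E\mid\theta(k)=s)-\pi(E)\big).$$
This is one forward and one backward sum of the kind bounded in Step 1. Splitting $E$ according to the sign of $\Gamma_{ss'}$, we obtain
$$
\sum_{s'\in E}\pi_{s'}|\Gamma_{ss'}|\le\tau\sqrt{\max\{\pi(E),1/\chi\}}. \tag{15}
$$
Applying (15) to $E=\{s':|\Gamma_{ss'}|>y\}$ gives $\pi(E)\le\tau^2/y^2$ for $0<y\le\tau\sqrt\chi$.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ retains the entries of absolute value at most $\tau\sqrt\chi$. Both parts are symmetric. Integrating the tail bound for $\Gamma'$, and using (15) once more for $\Gamma''$, gives for every $s$
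$$
\sum_{s'}\pi_{s'}(\Gamma'_{ss'})^2\le\tau^2(1+\ln\chi)\le2J\tau^2,\qquad\sum_{s'}\pi_{s'}|\Gamma''_{ss'}|\le\frac\tau{\sqrt\chi}. \tag{16}
$$

*Step 4: the stationary variance.* For fixed $u\perp\mathbf1$,
$$
\mathbb E\Big|\frac1b\sum_{k<b}(L_{\theta(k)}-\bar L)u\Big|_{-1/2}^2=\frac1b\sum_{s,s'}\pi_s\pi_{s'}\Gamma_{ss'}\langle L_su,\bar L^{-1/2}L_{s'}u\rangle. \tag{17}
$$
Put $q_s=u^TL_su$. Then $\|L_su\|^2\le q_s$ and $\sum_s\pi_sq_s=|u|_1^2$. Each inner product in (17) is at most $\sqrt\chi\,(q_s+q_{s'})/2$ in absolute value. By (16), $\Gamma''$ therefore contributes at most $\tau|u|_1^2$ to the double sum.

For $\Gamma'$, put $y_s=\sum_{s'}\pi_{s'}\Gamma'_{ss'}L_{s'}u$. The $L_{s'}$ are symmetric and positive semidefinite, so the Cauchy–Schwarz inequality gives, for every $v\perp\mathbf1$,
$$
\langle v,y_s\rangle\le|v|_1\Big(\sum_{s'}\pi_{s'}(\Gamma'_{ss'})^2q_{s'}\Big)^{1/2}.
$$
Taking $v=\bar L^{-1}y_s$ shows that $\|\bar L^{-1/2}y_s\|^2\le\sum_{s'}\pi_{s'}(\Gamma'_{ss'})^2q_{s'}$. By symmetry and (16),
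$$\sum_s\pi_s\|\bar L^{-1/2}y_s\|^2\le2J\tau^2|u|_1^2.$$
The contribution of $\Gamma'$ is thus
$$
\sum_s\pi_s\langle L_su,\bar L^{-1/2}y_s\rangle\le\sqrt{2J}\,\tau\,|u|_1^2.
$$
Since $1+\sqrt{2J}\le2\sqrt J$ for $J\ge3$, the quantity (17) is at most $2\tau\sqrt J\,|u|_1^2/b\le|u|_1^2/(800J)$.

*Step 5: an arbitrary starting state.* The matrix $\hat L_t$ is the mean, over $U=U_1+\dots+U_r$, of the average of the $b$ Laplacians starting at time $k_t+U$. By Jensen's inequality it suffices to bound the second moment for this shifted window. By Step 2, its conditional law is within $2^{-r}$ of the stationary law. The squared norm in (17) never exceeds $\chi^{3/2}|u|_1^2$. The additional error is therefore at most $2^{-r}\chi^{3/2}|u|_1^2\le|u|_1^2/(800J)$. Adding the bound of Step 4 completes the proof. $\square$

**Proof of Lemma 3.** Put $\eta=1/(5K\sqrt\delta)$. By (2),
$$
\pi(B)\ge\tfrac13\ \text{ and }\ \operatorname{cap}(A,B)\le4\eta\delta\quad\Longrightarrow\quad\pi(A)<\delta. \tag{18}
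$$
Call a pair of sets $D\subset U$ *admissible* if
$$
\pi(D)<\delta,\qquad\pi(U)\le2\pi(D),\qquad\operatorname{cap}(D,U^c)\le2\eta\,\pi(D).
$$
The pair of empty sets is admissible. Choose an admissible pair with $\pi(D)$ maximal.

To visit $D$, the chain must either start in $U$ or make a passage from $U^c$ to $D$. Within $k$ rounds this has probability at most $2\delta+2k\eta\delta$, which proves (i).

Suppose (ii) fails for some $B$. Among nonempty sets $A\subset D^c\setminus B$ with $\pi(A)<\delta$, choose one that minimizes $\operatorname{cap}(A,B)/\pi(A)$. The minimum lies in $(0,\eta)$.

Let $h(s)$ be the probability of reaching $A$ before $B$ from $s$, and put $W=\{h>1/2\}$. The function $h-Ph$ is positive only on $A$, and $\sum_{s\in A}\pi_s(h-Ph)(s)=\operatorname{cap}(A,B)$. Lemma 4 and monotonicity give
$$
\operatorname{cap}(A,W^c)\le2\operatorname{cap}(A,B),\qquad\operatorname{cap}(W\setminus D,B)\le2\operatorname{cap}(A,B).
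$$
By (18), $\pi(W\setminus D)<\delta$. The choice of $A$ then forces $\pi(W\setminus D)\le2\pi(A)$.

Now put $D'=D\cup A$ and $U'=U\cup W$. We have $\pi(U')\le2\pi(D')<4\delta\le1/2$, and
$$
\operatorname{cap}(D',(U')^c)\le\operatorname{cap}(D,U^c)+\operatorname{cap}(A,W^c)\le2\eta\,\pi(D')\le4\eta\delta.
$$
By (18), $\pi(D')<\delta$. So $(D',U')$ is admissible, which contradicts the maximality of $\pi(D)$. $\square$
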